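# Cautious Limit Learning by Greedy Extension

Claude

*Autonomous unpublished manuscript*

**Abstract**

A language learner is *cautious* if it never retreats to a proper subset of an earlier conjecture. Doskoč and Kötzing (2020) proved that every set-driven behaviourally correct learner can be made cautious and consistent. Their proof composes three transformations of the learner. We prove the theorem with a single loop, which enlarges a finite set for as long as a certain test permits. The test is inherited when more data arrive, and this makes the learner cautious.

The only fact from learning theory that we need is the existence of locking sequences, and we include its proof. We also recover the remaining equalities in the behaviourally correct map of cautious learning, with consistency on arbitrary input throughout.

**Keywords:** inductive inference, behaviourally correct learning, cautious learning, set-driven learning, consistency

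## 1. Introduction

In the model of Gold (1967), a computable learner reads a *text*, that is, a list of the elements of an unknown computably enumerable language. After each datum it conjectures a program for the language. Having read $4$ and $16$, say, it may propose the powers of four, and on reading $9$ it may switch to the squares. Learning is *behaviourally correct* ($\mathbf{Bc}$) if, on each text of the language, all but finitely many conjectures are right, see Case and Lynes (1982) and Osherson and Weinstein (1982).

What can be learned depends on how the data are accessed. A *full-information* learner ($\mathbf{G}$) receives the sequence read so far. A *partially set-driven* learner ($\mathbf{Psd}$) receives its content and its length, and a *set-driven* learner ($\mathbf{Sd}$) only its content. We write, for example, $[\mathbf{TxtSdBc}]$ for the collection of language classes that have a set-driven $\mathbf{Bc}$-learner.

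One may also constrain the intermediate conjectures. They are *consistent* ($\mathbf{Cons}$) if they contain the data seen, see Angluin (1980). They are *cautious* ($\mathbf{Caut}$) if none is a proper subset of an earlier one, see Osherson et al. (1982). Kötzing and Palenta (2016) considered three relaxations, which forbid only a descent to a finite set ($\mathbf{Caut_{Fin}}$), only a descent to an infinite set ($\mathbf{Caut}_\infty$), or only a conjecture properly containing the target ($\mathbf{Caut_{Tar}}$). The prefix $\tau(\alpha)$ requires the restriction $\alpha$ on all texts, including those of languages that are not learned.

The main theorem of Doskoč and Kötzing (2020, Theorem 9) is

$$[\tau(\mathbf{Cons})\mathbf{TxtSdCautBc}] = [\mathbf{TxtSdBc}].$$

It leads to the map in Figure 1 (their Corollaries 14 and 15), which answers a question of Kötzing et al. (2017) on consistency. Their proof has three layers. Weak Forward Verification makes the learner target cautious. Strong Forward Verification, analysed in a six-part proposition, ensures that infinite conjectures come from locking sets. Backwards Search then combines the conjectures made on subsets of the data.

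| | $\mathbf{Caut}$, $\mathbf{Caut_{Tar}}$, $\mathbf{Caut_{Fin}}$ | $\mathbf{Caut}_\infty$, no restriction |
|---|---|---|
| $\mathbf{G}$, $\mathbf{Psd}$ | $[\mathbf{TxtSdBc}]$ | $[\mathbf{TxtGBc}]$ |
| $\mathbf{Sd}$ | $[\mathbf{TxtSdBc}]$ | $[\mathbf{TxtSdBc}]$ |

*Figure 1: The power of cautious $\mathbf{Bc}$-learners. Requiring $\tau(\mathbf{Cons})$ changes no entry.*

In Section 2.1 we prove this theorem with one transformation, applied directly to an arbitrary, possibly partial, learner, see Theorem 3. We need no preliminary passage to target cautious learning, no second round of verification and no search through subsets of the data. In Section 2.2 we derive the rest of Figure 1, see Corollary 7. Explanatory learning, which Doskoč and Kötzing also study, is not treated here.

Two ideas come from their proof. One is to check a finite set against the conjectures on all intermediate data, as Weak Forward Verification does. Related checks occur in Carlucci et al. (2006) and Kötzing and Palenta (2016). The other is to move to a proper superset whenever one is available, as Backwards Search does. Our contribution is a two-sided test on arbitrary finite sets, which lets both ideas work in the same loop.

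Later work studies stronger normal forms, see Doskoč and Kötzing (2021, 2022). In particular, the 2022 paper shows that cautious, weakly monotone and semantically conservative $\mathbf{Bc}$-learners have equal power. We neither use nor reprove these results, and our comparison of proofs refers to the 2020 paper.

Formal definitions are collected in Appendix A. The main theorem is proved in the body of the paper, and the proofs for Section 2.2 are in Appendix B.

## 2. Cautious Bc-Learning

The letters $D$, $E$, $F$ and $X$ denote finite subsets of $\mathbb{N}$. For a learner $h$ and an input $z$, the conjectured set is $W_{h(z)}$, which we take to be empty if $h(z)$ is undefined. We write $W^s_{h(z)}$ for the set of numbers *below $s$* that are enumerated into $W_{h(z)}$ within $s$ steps, counting the time to compute $h(z)$. These finite sets are computable from $z$ and $s$, increase with $s$, and have union $W_{h(z)}$.

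We first record the classical fact on which we rely, see Blum and Blum (1975). Its proof is recalled in Appendix A.2. Here $L_\#^*$ is the set of finite sequences over $L$ and the pause symbol $\#$.

**Lemma 1** *If $L \in \mathbf{TxtGBc}(h)$, then there is a* locking sequence*, that is, some $\alpha \in L_\#^*$ with $W_{h(\alpha\tau)} = L$ for all $\tau \in L_\#^*$. If $L \in \mathbf{TxtSdBc}(h)$, then there is a* locking set*, that is, a finite $D_0 \subseteq L$ with $W_{h(D)} = L$ whenever $D_0 \subseteq D \subseteq L$.*

### 2.1. Two-Sided Verification and Greedy Extension

Let $h$ be a set-driven learner. We write $D \leadsto E$ if $D \subseteq E$ and

$$W^{|E|}_{h(X)} \;\subseteq\; E \;\subseteq\; W_{h(X)} \qquad \text{for all } X \text{ with } D \subseteq X \subseteq E. \tag{1}$$

The right inclusion says that every intermediate conjecture accepts $E$. The left inclusion prevents a growing chain of such sets from skipping an element of $W_{h(D)}$ forever.

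The relation $\leadsto$ is computably enumerable: there are finitely many $X$, the left inclusion is decidable, and the right one is semidecidable. Moreover, $D$ occurs in (1) only as a lower bound for $X$. Enlarging $D$ within $E$ therefore only removes conditions:

$$D \leadsto E \ \text{ and } \ D \subseteq D' \subseteq E \quad\Longrightarrow\quad D' \leadsto E. \tag{2}$$

The new learner follows $\leadsto$ as far as it can.

> **Algorithm 1: Greedy Extension, $g$**
>
> **Parameter:** $\mathbf{Sd}$-learner $h$.
> **Input:** Finite set $D$.
> **Semantic Output:** $W_{g(D)}$ is the union of all $E_i$ that become defined.
> **Initialization:** $E_0 \leftarrow D$.
>
> **for** $i = 0, 1, 2, \dots$ **do**
> &emsp;search for a finite $E \supsetneq E_i$ with $D \leadsto E$
> &emsp;$E_{i+1} \leftarrow$ the first such $E$ found

Each search runs through an enumeration of $\leadsto$ from the beginning, so it halts exactly if a suitable $E$ exists. The learner $g$ only outputs an index for this procedure. By the S-m-n Theorem it is total and computable, even if a search never ends. We call the sets $E_i$ the *stages* of $D$. The run either gets stuck or goes on forever, and each outcome tells us something about the conjecture.

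**Proposition 2** *For every finite set $D$, the following hold.*

*(i) If $W_{g(D)}$ is finite, then there is no $E \supsetneq W_{g(D)}$ with $D \leadsto E$.*

*(ii) If $W_{g(D)}$ is infinite, then $W_{g(D)} = W_{h(D)}$.*

**Proof** The stages grow strictly. In case (i), $W_{g(D)}$ is therefore the last stage, and the search following it does not halt. In case (ii), all stages are defined and $|E_i| \to \infty$. Taking $X = D$ in (1) gives $W^{|E_i|}_{h(D)} \subseteq E_i \subseteq W_{h(D)}$ for all $i \geq 1$. Now take the union over $i$. ■

The main theorem follows.

**Theorem 3** *For every $\mathbf{Sd}$-learner $h$, the learner $g$ of Algorithm 1 is consistent and cautious on all texts and $\mathbf{Bc}$-learns every language that $h$ does. In particular,*

$$[\tau(\mathbf{Cons})\mathbf{TxtSdCautBc}] = [\mathbf{TxtSdBc}].$$

**Proof** *Consistency.* We have $D = E_0 \subseteq W_{g(D)}$ for every $D$.

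*Caution.* Suppose that $D \subseteq D'$ and $W_{g(D')} \subsetneq W_{g(D)}$, and pick $x \in W_{g(D)} \setminus W_{g(D')}$. Let $F = W_{g(D')}$ if this set is finite, and $F = D'$ otherwise. In both cases $D \subseteq D' \subseteq F \subseteq W_{g(D')}$.

The finite set $F \cup \{x\} \subseteq W_{g(D)}$ lies in some stage $E$ of $D$. Since $x \notin D$, this is not the initial stage. Hence $D \leadsto E$, and (2) gives $D' \leadsto E$. If $W_{g(D')}$ is finite, then $E \supsetneq W_{g(D')}$, contradicting Proposition 2 (i). If it is infinite, then (1) and Proposition 2 (ii) give $x \in E \subseteq W_{h(D')} = W_{g(D')}$, contradicting the choice of $x$.

*Learning.* Let $L \in \mathbf{TxtSdBc}(h)$, with locking set $D_0$. Every text of $L$ eventually shows all of $D_0$, so it suffices to prove $W_{g(D)} = L$ for $D_0 \subseteq D \subseteq L$. If $W_{g(D)}$ is infinite, this follows from Proposition 2 (ii).

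Suppose instead that $W_{g(D)}$ is finite and differs from $L$. All stages lie in $W_{h(D)} = L$, so for large $n$ the set $E = L \cap [0,n)$ properly contains $W_{g(D)} \supseteq D$. Each $X$ with $D \subseteq X \subseteq E$ has $W_{h(X)} = L$. As $|E| \leq n$, we obtain

$$W^{|E|}_{h(X)} \;\subseteq\; L \cap [0,n) \;=\; E \;\subseteq\; W_{h(X)}.$$

Thus $D \leadsto E$, contradicting Proposition 2 (i).

This proves the inclusion "$\supseteq$" of the stated equality. The other inclusion holds by definition. ■

### 2.2. When more than the set of data is available

We now reduce the other entries of Figure 1 to Theorem 3. The first step removes the dependence on the order of the data. That this is possible is known, see Carlucci et al. (2006). We use a bounded form of a formula in Doskoč and Kötzing (2020, Equation (8)), who credit the idea to Sanjay Jain.

**Lemma 4** *For every $\mathbf{G}$-learner $h$ there is a total computable function $a$ with the following property. For each $L \in \mathbf{TxtGBc}(h)$ there are a finite $D_0 \subseteq L$ and a number $t_0$ such that $W_{a(D,t)} = L$ whenever $D_0 \subseteq D \subseteq L$ and $t \geq t_0$.*

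On a text of an infinite language, $|D|$ tends to infinity and can replace $t$, an idea of Kötzing et al. (2017). So only finite languages can obstruct set-driven learning. Each of the following three restrictions removes this obstruction, because it forbids overgeneralizing a finite target.

**Theorem 5** *For $\delta \in \{\mathbf{Caut}, \mathbf{Caut_{Tar}}, \mathbf{Caut_{Fin}}\}$, we have $[\mathbf{TxtG}\delta\mathbf{Bc}] \subseteq [\mathbf{TxtSdBc}]$.*

The restriction $\mathbf{Caut}_\infty$ needs no verification procedure of its own. We learn the infinite languages cautiously by Theorem 3 and truncate a conjecture when it leaves $W_{a(D,t)}$. This handles the finite languages and creates no new infinite conjecture.

**Theorem 6** *We have $[\tau(\mathbf{Cons})\mathbf{TxtPsdCaut}_\infty\mathbf{Bc}] = [\mathbf{TxtGBc}]$.*

Together these results give Figure 1. Here $\mathbf{T}$ stands for no restriction.

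**Corollary 7** *For $\beta \in \{\mathbf{G}, \mathbf{Psd}, \mathbf{Sd}\}$ and $\delta \in \{\mathbf{T}, \mathbf{Caut}_\infty, \mathbf{Caut_{Tar}}, \mathbf{Caut_{Fin}}, \mathbf{Caut}\}$, we have*

$$[\tau(\mathbf{Cons})\mathbf{Txt}\beta\delta\mathbf{Bc}] = [\mathbf{Txt}\beta\delta\mathbf{Bc}] = \begin{cases} [\mathbf{TxtGBc}], & \text{if } \beta \neq \mathbf{Sd} \text{ and } \delta \in \{\mathbf{T}, \mathbf{Caut}_\infty\}, \\ [\mathbf{TxtSdBc}], & \text{otherwise.} \end{cases}$$

## 3. Conclusion and Future Work

A set-driven $\mathbf{Bc}$-learner becomes cautious and consistent by greedily extending its data under the test (1). By (2), an extension permitted on earlier data remains permitted on later data that it contains. The learner therefore never has to inspect its earlier conjectures. The same construction, followed by a truncation, settles infinitely cautious learning.

It would be interesting to know whether a test of this kind also gives a one-step construction of weakly monotone or semantically conservative learners.

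## Appendix A. Language Learning in the Limit

### A.1. Preliminaries

We use the learning criteria of Doskoč and Kötzing (2020). Let $(W_e)_{e \in \mathbb{N}}$ be a standard numbering of the computably enumerable sets, called *languages*. Finite sets and sequences are given by canonical codes, and $\leq$ orders sequences by their codes. By the S-m-n Theorem, a family of sets enumerable uniformly in $z$ has the form $W_{f(z)}$ for a total computable $f$.

A *text* is a function $T\colon \mathbb{N} \to \mathbb{N} \cup \{\#\}$. The *content* of a text or sequence is the set of numbers occurring in it, and $T$ is a text *of* $\operatorname{content}(T)$. Its first $i$ entries form the sequence $T[i]$. We write $D_\#^{\leq t}$ for the set of sequences over $D \cup \{\#\}$ of length at most $t$.

A *learner* is a partial computable function $h$. For $\beta = \mathbf{G}$, $\mathbf{Psd}$ and $\mathbf{Sd}$, its $i$-th hypothesis $p(i)$ on $T$ is, respectively,

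$$h(T[i]), \qquad h(\operatorname{content}(T[i]), i), \qquad h(\operatorname{content}(T[i])).$$

Each restriction requires $p$ to be total. The restriction $\mathbf{T}$ requires nothing more, and the others are as follows.

- $\mathbf{Bc}$: $W_{p(i)} = \operatorname{content}(T)$ for all but finitely many $i$.
- $\mathbf{Cons}$: $\operatorname{content}(T[i]) \subseteq W_{p(i)}$ for all $i$.
- $\mathbf{Caut}$: there are no $i < j$ with $W_{p(j)} \subsetneq W_{p(i)}$.
- $\mathbf{Caut_{Fin}}$: there are no such $i<j$ with $W_{p(j)}$ finite.
- $\mathbf{Caut}_\infty$: there are no such $i<j$ with $W_{p(j)}$ infinite.
- $\mathbf{Caut_{Tar}}$: there is no $i$ with $\operatorname{content}(T) \subsetneq W_{p(i)}$.

The class $\mathbf{Txt}\beta\delta\mathbf{Bc}(h)$ consists of the languages on all of whose texts the $\beta$-learner $h$ satisfies $\delta$ and $\mathbf{Bc}$. A class of languages belongs to $[\mathbf{Txt}\beta\delta\mathbf{Bc}]$ if it is contained in $\mathbf{Txt}\beta\delta\mathbf{Bc}(h)$ for some $h$. With the prefix $\tau(\alpha)$, this $h$ must also satisfy $\alpha$ on every text.

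### A.2. Locking Sequences

**Proof of Lemma 1** Suppose that a $\mathbf{G}$-learner $h$ for $L$ has no locking sequence. Then every sequence in $L_\#^*$ has an extension in $L_\#^*$ on which $h$ is wrong. Fix a text $T$ of $L$. Starting from the empty sequence, alternately append the next entry of $T$ and pass to an extension on which $h$ is wrong. This produces a text of $L$ on which $h$ is wrong infinitely often, a contradiction.

For an $\mathbf{Sd}$-learner $h$, apply this to $\sigma \mapsto h(\operatorname{content}(\sigma))$. The content of the resulting locking sequence is a locking set. ■

## Appendix B. Omitted Proofs of Section 2.2

**Proof of Lemma 4** Given $D$ and $t$, let $S = D_\#^{\leq t}$. Enumerate $x$ into $W_{a(D,t)}$ if there is a *witness* $\sigma \in S$ such that

1. $x \in W_{h(\sigma\tau)}$ for all $\tau \in S$, and
2. for each $\rho \in S$ with $\rho < \sigma$, there is $\tau \in S$ with $x \in W_{h(\rho\tau)}$.

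Since $S$ is finite, this condition is computably enumerable, uniformly in $D$ and $t$.

Let $L \in \mathbf{TxtGBc}(h)$, with locking sequence $\alpha$. Each of the finitely many $\sigma \in L_\#^*$ with $\sigma \leq \alpha$ begins a text of $L$, so we can choose $\tau_\sigma \in L_\#^*$ with $W_{h(\sigma\tau_\sigma)} = L$. Take a finite $D_0 \subseteq L$ and $t_0$ such that $\alpha$ and all these $\tau_\sigma$ lie in $(D_0)_\#^{\leq t_0}$. Let $D_0 \subseteq D \subseteq L$ and $t \geq t_0$. Then $S \subseteq L_\#^*$, and $S$ contains $\alpha$ and all $\tau_\sigma$.

If $x \in L$, then $\alpha$ is a witness: condition 1 holds because $\alpha$ is locking, and condition 2 holds with $\tau = \tau_\rho$. Conversely, let $\sigma$ be a witness for $x$. If $\sigma \leq \alpha$, condition 1 with $\tau = \tau_\sigma$ gives $x \in L$. If $\sigma > \alpha$, condition 2 with $\rho = \alpha$ gives $x \in L$. ■

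**Proof of Theorem 5** Let $\mathcal{L} \subseteq \mathbf{TxtG}\delta\mathbf{Bc}(h)$, and take $a$ from Lemma 4. Call a finite set $D$ *exceeded* if $D \subsetneq W_{h(\sigma)}$ for some $\sigma \in D_\#^*$. This property is computably enumerable, so there is an $\mathbf{Sd}$-learner $h'$ with

$$W_{h'(D)} = \begin{cases} D \cup W_{a(D,|D|)}, & \text{if } D \text{ is exceeded}, \\ D, & \text{otherwise.} \end{cases}$$

Let $L \in \mathcal{L}$ be finite. Suppose that $L \subsetneq W_{h(\sigma)}$ for some $\sigma \in L_\#^*$, and continue $\sigma$ to a text of $L$. On this text $h$ violates $\mathbf{Caut_{Tar}}$. It later conjectures the finite set $L$, so it also violates $\mathbf{Caut_{Fin}}$ and $\mathbf{Caut}$. Hence $L$ is not exceeded and $W_{h'(L)} = L$. So $h'$ learns $L$.

Let $L \in \mathcal{L}$ be infinite. Take $D_0$ and $t_0$ from Lemma 4, and take $\sigma \in L_\#^*$ with $W_{h(\sigma)} = L$. On any text of $L$, the set $D$ of data eventually contains $D_0 \cup \operatorname{content}(\sigma)$ and has at least $t_0$ elements. From then on, $D$ is exceeded and $W_{h'(D)} = L$. ■

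**Proof of Theorem 6** The inclusion "$\subseteq$" holds because a $\mathbf{G}$-learner can simulate a $\mathbf{Psd}$-learner. For the converse, let $\mathcal{L} \subseteq \mathbf{TxtGBc}(h)$, and take $a$ from Lemma 4. The $\mathbf{Sd}$-learner $D \mapsto a(D,|D|)$ learns the infinite members of $\mathcal{L}$. By Theorem 3, so does a total $\mathbf{Sd}$-learner $g$ that is consistent and cautious on all texts. Define a $\mathbf{Psd}$-learner $f$ by

$$W_{f(D,t)} = D \cup \bigcup \left\{ W^s_{g(D)} : s \in \mathbb{N},\ W^s_{g(D)} \subseteq W_{a(D,t)} \right\}.$$

These sets are uniformly enumerable, and $f$ is consistent on all texts.

If $W_{f(D,t)}$ is infinite, then arbitrarily large $s$ contribute to the union, so $W_{f(D,t)} = D \cup W_{g(D)} = W_{g(D)}$. Both conjectures in a violation of $\mathbf{Caut}_\infty$ are infinite. Such a violation by $f$ would thus be a violation of $\mathbf{Caut}$ by $g$, which is impossible.

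Finally, consider a text of some $L \in \mathcal{L}$. Eventually $W_{a(D,t)} = L$, and then $D \subseteq W_{f(D,t)} \subseteq L$. If $L$ is finite, then eventually $D = L$. If $L$ is infinite, then eventually also $W_{g(D)} = L$, so every $s$ contributes. In both cases $W_{f(D,t)} = L$ from some point on. ■

**Proof of Corollary 7** An $\mathbf{Sd}$-learner can be simulated by a $\mathbf{Psd}$-learner, and a $\mathbf{Psd}$-learner by a $\mathbf{G}$-learner, with the same hypotheses on every text. Also, $\mathbf{Caut}$ implies $\mathbf{Caut_{Fin}}$ and $\mathbf{Caut}_\infty$. Together with $\mathbf{Bc}$ it implies $\mathbf{Caut_{Tar}}$, since a proper superset of the target would later be followed by the target.

Suppose that $\beta \neq \mathbf{Sd}$ and $\delta \in \{\mathbf{T}, \mathbf{Caut}_\infty\}$. Then both collections in the statement lie between $[\tau(\mathbf{Cons})\mathbf{TxtPsdCaut}_\infty\mathbf{Bc}]$ and $[\mathbf{TxtGBc}]$, which agree by Theorem 6.

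In all other cases, both contain $[\tau(\mathbf{Cons})\mathbf{TxtSdCautBc}]$, which equals $[\mathbf{TxtSdBc}]$ by Theorem 3. Both are also contained in $[\mathbf{TxtSdBc}]$, by definition if $\beta = \mathbf{Sd}$ and by Theorem 5 otherwise. ■
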